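\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\coh}{\mathrm{coh}}
\newcommand{\TR}{\mathrm{TR}}
\newcommand{\TE}{\mathrm{TE}}

\title{Cut once, then recurse: A Short Proof that\\ Bisection Sampling is Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Bansal, Cho, Kumar, Sanghavi and Sarkar that bisection sampling with exact marginals generates an order-$k$ random walk exactly, in logarithmically many rounds. The existing analysis shows that the tokens of every parallel round are conditionally independent and then assembles the rounds. We examine only the first $k$ rounds, which are sequential. They leave two independent instances of the same problem, and induction does the rest. The proof treats walks and bridges together and gives at most $k\lceil\log_2(1+L/k)\rceil$ rounds for length $L$. We also reprove the same authors' separation between entropy-based and random unmasking without their recurrence.
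\end{abstract}

\section{Introduction}

A masked diffusion model (MDM) fills in a sequence using a denoiser that predicts each masked token from the visible ones \cite{austin,sahoo}. Tokens revealed in the same round are drawn independently, so even a perfect denoiser can produce the wrong law. A round that reveals the set $B$ in context $x_U$ is faithful to the target $\mu$ when
\begin{equation}\label{eq:round}
\mu(x_B\mid x_U)=\prod_{i\in B}\mu(x_i\mid x_U).
\end{equation}

Bansal et al.\ \cite{bansal} proposed \emph{bisection sampling}, which reveals the middle $k$ tokens of every masked interval and repeats. Their main guarantee \cite[Lemma 4]{bansal} says that this sampler is exact for order-$k$ walks, with or without prescribed endpoints, and has depth $O(k(1+\log(L/k)))$. Their proof checks \eqref{eq:round} in every round. It uses an independence lemma for arbitrarily many masked intervals and an invariant on the shape of the revealed set. It then extends the lemma to rounds in which the separators are partly revealed, and applies the chain rule over substeps and over levels. Later treatments \cite{wen,tsui,baule} also characterize exactness round by round, through conditional total correlation (Appendix~\ref{app:related}). Here we ask,

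\emph{Can bisection be proved exact without describing the state of the sampler in a general round?}

It can, if the induction runs over the right class of laws. Consider products of nonnegative factors, each involving at most $k+1$ consecutive tokens. Walks and bridges have this form, and fixing $k$ consecutive tokens splits any such law into two of the same form. So the first cut is the only one that needs an argument. The class is the one used by Wen et al.\ \cite{wen}, and recursion on a separator is classical \cite{levy,darwiche,asmussen}. Our contribution is to use them to remove the round-by-round analysis.

\paragraph{Contributions.} We reprove both theoretical claims of \cite{bansal}, using no outside results.

\textbf{1. Exactness from one cut.}
Theorem~\ref{thm:main} contains the main guarantee of \cite{bansal} at full strength. Its proof (Appendix~\ref{app:main}) uses the chain rule inside one block and the splitting of one product into two. It needs no many-interval lemma, no invariant on revealed sets and no information-theoretic identity. Score-guided bisection follows as a corollary.

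\textbf{2. The separation without a recurrence.}
On the bottleneck DAG, we replace the two-term recurrence of \cite{bansal} by one observation: a counter that drops by one or two cannot skip two consecutive values (Lemma~\ref{lem:bottleneck}).

\section{Preliminaries on walks and unmasking schedules}
\label{sec:prelim}

Let $V$ be a finite vertex set and $1\le k\le L$. The order-$k$ walk with initial law $\rho_k$ and kernel $P_k$ has law
\begin{equation}\label{eq:walk}
\nu_k(x_{1:L})=\rho_k(x_{1:k})\prod_{\ell=k}^{L-1}P_k(x_{\ell+1}\mid x_{\ell-k+1:\ell}).
\end{equation}
If $\nu_k(X_1=s,X_L=t)>0$, the \emph{bridge} $\nu_k^{s,t}$ is $\nu_k$ conditioned on this event.

We write $I$ for the interval of initially masked positions and $\mu$ for the target law on $V^I$. For a walk, $I=\{1,\dots,L\}$ and $\mu=\nu_k$. For a bridge, $I=\{2,\dots,L-1\}$ and $\mu$ is the law of $X_I$ under $\nu_k^{s,t}$. We abbreviate $\mu(X_U=x_U)$ to $\mu(x_U)$, and likewise for conditionals.

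In each round, a sampler sees the revealed tokens $x_U$, chooses some masked positions, and fills them independently from the denoiser's marginals $p_i(\cdot\mid x_U)$. Its \emph{depth} is the number of rounds. As in \cite{bansal}, we assume throughout that the denoiser is exact.

\begin{assumption}[Exact marginals]\label{ass}
If $\mu(x_U)>0$ and $i\in I\setminus U$, then $p_i(\cdot\mid x_U)=\mu(X_i=\cdot\mid x_U)$.
\end{assumption}

A \emph{schedule} assigns each position of $I$ to a round in advance. Let $U(i)$ be the set of positions assigned to strictly earlier rounds than $i$. If $\mu(x)>0$, every context taken from $x$ has positive probability, so the schedule outputs $x$ with probability
\begin{equation}\label{eq:output}
\widetilde\mu(x)=\prod_{i\in I}\mu(x_i\mid x_{U(i)}).
\end{equation}
To prove $\widetilde\mu=\mu$, it suffices to check these $x$, because their $\mu$-probabilities already sum to one.

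\section{Comparing unmasking rules on two graphs}
\label{sec:separations}

This section is independent of the main theorem. The target is the walk that starts at the source of a DAG and follows uniformly random outgoing edges to a sink. The sampler $\TR$ reveals two uniformly random masked positions per round. The sampler $\TE$ reveals the two of lowest entropy, with uniformly random tie-breaking. A last unpaired position is revealed alone. We write $\coh^{\TR}$ and $\coh^{\TE}$ for the probabilities that the output is \emph{coherent}, that is, in the support of the target.

\subsection{Star-DAG: entropy wins}

\begin{definition}
For $d\ge2$ and $m\ge1$, the graph $G(d,m)$ has a root with an edge to the start of each of $d$ disjoint directed paths on $m$ vertices.
\end{definition}

\begin{lemma}[{\cite[Lemma 1]{bansal}}]\label{lem:star}
On $G(d,m)$,
\[
\coh^{\TE}=1,\qquad \coh^{\TR}=\frac{2}{m+1}+\frac{m-1}{d(m+1)}.
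\]
\end{lemma}

Any token other than the root determines the walk, so only the first round matters. Appendix~\ref{app:separations} records the calculation of \cite{bansal} for completeness.

\subsection{Bottleneck DAG: random wins}

\begin{definition}
The $(K,W)$ bottleneck DAG has vertices $u_1,v_1,\dots,u_K,v_K$ and edges $v_g\to u_{g+1}$ for $g<K$. For each $g$, a \emph{corridor} of $W$ internally disjoint paths $u_g\to a_{g,w}\to b_{g,w}\to v_g$, $1\le w\le W$, joins $u_g$ to $v_g$.
\end{definition}

The width $W$ is called $L$ in \cite{bansal}.

\begin{lemma}\label{lem:bottleneck}
Let $K,W\ge2$ and $\theta=1-1/W$. On the $(K,W)$ bottleneck DAG,
\[
\coh^{\TR}\ge1-\frac{\theta K}{4K-1},\qquad \coh^{\TE}\le (K/2)^{-\theta/4}.
\]
In particular,
\[
\liminf_{K\to\infty}\bigl(\coh^{\TR}-\coh^{\TE}\bigr)\ge\frac34+\frac1{4W}>\frac23+\frac1{3W}.
\]
\end{lemma}

The last quantity is the bound of \cite[Lemma 2]{bansal}, stated there for even $K$. The better constant comes only from counting all $4K$ positions in their union bound for $\TR$. The simplification concerns $\TE$. With $n$ corridors left, it errs with probability $\theta/(2n-1)$, and it cannot skip two consecutive values of $n$. Its risks therefore add up like the harmonic series. Appendix~\ref{app:separations} has the proof.

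\section{Bisection samplers, one cut at a time}
\label{sec:bisection}

We describe both the target and the sampler in a form that passes to subintervals.

\begin{definition}[{cf.\ \cite[Definition 7]{wen}}]
A law on $V^I$ is \emph{$k$-local} if it is proportional to a product of nonnegative functions, each depending on at most $k+1$ consecutive coordinates.
\end{definition}

The walk \eqref{eq:walk} is $k$-local. So is the bridge: substitute $x_1=s$ and $x_L=t$ in \eqref{eq:walk}.

\begin{definition}\label{def:bisection}
An order-$k$ \emph{bisection schedule} of an interval $I$ does nothing if $I$ is empty. Otherwise, it reveals a block $S\subseteq I$ of $\min\{k,|I|\}$ consecutive positions, one per round, in some order. It then runs, simultaneously, bisection schedules of the intervals $I^-$ and $I^+$ to the left and right of $S$. In the \emph{midpoint schedule}, every block is revealed from left to right and is placed so that $|I^-|$ and $|I^+|$ differ by at most one.
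\end{definition}

The midpoint schedule is Algorithm 1 of \cite{bansal}, written recursively. Indeed, a block that leaves anything masked in its interval has exactly $k$ positions. All blocks at the same recursion depth therefore start in the same round, and together they form one pass of that algorithm's outer loop.

\begin{theorem}[Exactness of bisection]\label{thm:main}
Let $\mu$ be $k$-local on $V^I$ and let Assumption~\ref{ass} hold. Every order-$k$ bisection schedule of $I$ has output law $\mu$, and the midpoint schedule has depth at most $k\lceil\log_2(1+|I|/k)\rceil$.

In particular, for $1\le k\le L$, bisection samples $\nu_k$ and every bridge $\nu_k^{s,t}$ exactly, in depth $O(k(1+\log(L/k)))$.
\end{theorem}

Once $S$ is fixed, no factor of $\mu$ reaches both sides, so each side is a smaller instance of the theorem. Appendix~\ref{app:main} gives the proof. The depth is $O(k\log(L/k))$ for $L\ge2k$. The additional $1$ is needed when $k$ is close to $L$, and it also appears in the proof in \cite{bansal}.

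\paragraph{Score-guided bisection.}
Algorithm 2 of \cite{bansal} chooses its blocks adaptively. In an interval of length $\ell$, it reveals a pivot among the central $\lceil\ell/2\rceil$ positions. It then extends the pivot, one adjacent position per round, to a block of size $\min\{k,\ell\}$. Each choice may depend on all revealed tokens and on tie-breaking randomness independent of the token draws.

\begin{corollary}\label{cor:score}
Let $1\le k\le L$ and $|I|\le L$. Under the hypotheses of Theorem~\ref{thm:main}, score-guided bisection has output law $\mu$ and depth at most $k(1+\lceil\log_{4/3}(L/k)\rceil)$.
\end{corollary}

Each possible output is produced along a single bisection schedule, to which the theorem applies (Appendix~\ref{app:main}).

\section{Conclusion and future directions}

Bisection is exact because one cut turns a $k$-local law into two independent $k$-local laws. All later rounds are covered by the induction hypothesis. A learned denoiser may let tokens on one side of a cut affect its predictions on the other, and then the two subproblems interact. It would be useful to know whether a bound on this interaction at one cut leads to an equally short error analysis.

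\appendix
\bigskip
\textbf{Appendix organization.}
\begin{itemize}
\item \textbf{Appendix~\ref{app:related}}: Compares our argument with earlier ones.
\item \textbf{Appendix~\ref{app:separations}}: Proves the two separations.
\item \textbf{Appendix~\ref{app:main}}: Proves the main theorem and its corollary.
\end{itemize}

\section{Related work}
\label{app:related}

\paragraph{Exactness of bisection.}
The samplers, the two graph families and the original guarantees are due to Bansal et al.\ \cite{bansal}. Their Lemma 3 rests on the fact that no factor crosses $k$ revealed positions. We use the same fact, but only for one block with nothing else in $I$ revealed. Wen et al.\ \cite[Proposition 8]{wen} extend exactness to all $k$-local laws, with depth $k(\lceil\log_2(L/k)\rceil+1)$ for $k<L$, so that generality is not new here. Our count is never larger. For $k=1$ it equals $\lceil\log_2(L+1)\rceil$, which they also obtain and prove optimal for mixing binary chains.

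\paragraph{Round-by-round criteria.}
Ben-Hamu et al.\ \cite{benhamu} express the KL error of a deterministic rule with exact marginals as an expected sum of conditional total correlations. This identity is the exactness criterion in the main text of \cite{wen}, on which our comparison with that paper rests; we have not compared against its appendix. Tsui et al.\ \cite[Theorem 1]{tsui} assume that the masked coordinates are Markov with respect to a graph, and show that a round with at most one coordinate per component has zero total correlation. For first-order chains, Baule \cite{baule} reduces the error of a round to pairwise mutual informations, which vanish across revealed tokens. To deduce Theorem~\ref{thm:main} from such a criterion, one needs the Markov property in every reachable context, a check that every round is separated, and an identity that combines the rounds. The induction avoids these three steps. The criteria, for their part, apply to more general schedules.

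\paragraph{Recursion on separators.}
Sampling a midpoint and recursing on both sides goes back to L\'evy's construction of Brownian motion \cite{levy}. Asmussen and Hobolth \cite{asmussen} use it for bridges of continuous-time Markov chains. Fixing a separator to split a product of factors is also the basis of recursive conditioning \cite{darwiche}. Our induction applies this classical idea to the product \eqref{eq:output}. The device behind Corollary~\ref{cor:score}, following an adaptive rule along a fixed output, appears in \cite{benhamu,bansal} and \cite[Proposition 5]{wen}.

\section{Deferred Proofs from Section~\ref{sec:separations}}
\label{app:separations}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
The first round reveals at least one non-root token. If its two tokens lie on a common path, all later marginals are point masses on that path and the output is coherent. Otherwise the output is incoherent. The two tokens lie on a common path with probability $1$ if one of them is the root, and with probability $1/d$ if neither is. The root is the only position of zero entropy, so $\TE$ always selects it in the first round. The sampler $\TR$ does so with probability $2/(m+1)$.
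\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bottleneck}]
The walk has $2K$ deterministic positions and two positions in each corridor. The two positions of a corridor share a uniform label $w\in\{1,\dots,W\}$, and different corridors have independent labels. So a first error can occur only when both positions of a corridor are drawn in one round, and it then occurs with probability $\theta$. The output is coherent exactly when no error occurs.

\emph{Random unmasking.} The rounds of $\TR$ form a uniform perfect matching of the $4K$ positions, chosen without regard to the tokens. It pairs the two positions of a given corridor with probability $1/(4K-1)$. A union bound over corridors gives $1-\coh^{\TR}\le\theta K/(4K-1)$.

\emph{Entropy unmasking.} Say that an error-free run is in \emph{state $n$} if its masked positions are exactly those of $n$ whole corridors. The sampler $\TE$ spends its first $K$ rounds on the deterministic positions and reaches state $K$. In state $n\ge1$, all $2n$ entropies equal $\log W$. With probability $1/(2n-1)$ the sampler therefore selects a whole corridor, and then either errs or moves to state $n-1$. Otherwise it selects positions in two corridors. Their partners become the only masked positions of zero entropy and are revealed next, which leads to state $n-2$.

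Hence a coherent run visits state $2j$ or $2j-1$ for each $j=\lfloor K/2\rfloor,\dots,1$, in this order. At the first such visit for $j$, whatever the past, the next round errs with probability at least $\theta/(4j)$. Therefore
\[
\coh^{\TE}\le\prod_{j=1}^{\lfloor K/2\rfloor}\Bigl(1-\frac{\theta}{4j}\Bigr)
\le\exp\Bigl(-\frac\theta4\sum_{j=1}^{\lfloor K/2\rfloor}\frac1j\Bigr)\le(K/2)^{-\theta/4}.
\]
The two bounds give a limit inferior of at least $1-\theta/4=3/4+1/(4W)$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:bisection}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Exactness.} Fix $x$ with $\mu(x)>0$. We show by induction on $|I|$ that the product \eqref{eq:output} equals $\mu(x)$. For empty $I$, both are $1$. Otherwise let $S,I^-,I^+$ be as in Definition~\ref{def:bisection}.

The positions of $S$ come first, one per round, so by the chain rule their terms in \eqref{eq:output} multiply to $\mu(x_S)$. If $S=I$, we are done. If not, $|S|=k$, so no $k+1$ consecutive positions meet both $I^-$ and $I^+$. Substituting $x_S$ into the factors of $\mu$, grouping them by side and normalizing gives
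\[
\mu(\,\cdot\mid x_S)=\mu^-\otimes\mu^+,\qquad\text{with $\mu^\pm$ a $k$-local law on $V^{I^\pm}$}.
\]
For $i\in I^\pm$ we have $S\subseteq U(i)$, so the term of $i$ in \eqref{eq:output} is $\mu^\pm(x_i\mid x_{U(i)\cap I^\pm})$. These are exactly the terms of \eqref{eq:output} for the law $\mu^\pm$ and the schedule of $I^\pm$. By induction they multiply to $\mu^\pm(x_{I^\pm})$. Hence
\[
\widetilde\mu(x)=\mu(x_S)\,\mu^-(x_{I^-})\,\mu^+(x_{I^+})=\mu(x).
\]

\emph{Depth.} If $0<|I|\le k(2^d-1)$, the middle block takes at most $k$ rounds and leaves at most $k(2^{d-1}-1)$ positions on each side. By induction on $d$, the midpoint schedule ends within $kd$ rounds. Take $d=\lceil\log_2(1+|I|/k)\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
Condition on the tie-breaking randomness and fix $x$ with $\mu(x)>0$. Run the sampler, answering each draw with the corresponding token of $x$. The positions it selects form a bisection schedule. The real sampler outputs $x$ exactly when every draw along this schedule agrees with $x$. That event has probability \eqref{eq:output}, which equals $\mu(x)$ by Theorem~\ref{thm:main}. Averaging over the tie-breaking randomness gives the output law $\mu$.

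A pivot in an interval of length $\ell$ has at least $\lfloor\ell/4\rfloor$ positions on each side, and hence at most $\ell-1-\lfloor\ell/4\rfloor\le3\ell/4$. After $\lceil\log_{4/3}(L/k)\rceil$ levels of recursion, every masked interval has length at most $k$, and one more level fills it. Each level takes at most $k$ rounds.
\end{proof}

\end{document}
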